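# Data Distribution Valuation Without Pooling: The Minimax Error Is Governed by a Carleman Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Data distribution valuation scores a sampling distribution by its maximum mean discrepancy (MMD) to a ground truth. When the ground truth is unknown, Xu et al. (2024) replace it by the pooled previews of all vendors, at the cost of a bias proportional to the average Huber contamination rate. Pooling, however, forgets which points came from the same vendor. *How much is that information worth?* For $n$ vendors with previews of size $m$, we determine the minimax valuation error up to constant factors, for every bounded kernel and every moment profile of the contamination rates. The bias caused by a contaminated minority is inversely proportional to a truncated Carleman series of that profile. The bias of pooling and the optimal bias for untrusted batches correspond to the first term of this series. In large markets, the later terms improve on them by factors of up to $m$ and $\sqrt m$, respectively. A polynomial-time method attains the optimal error without knowing the profile.

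## 1 Introduction

A buyer in a data market often sees a small preview from each vendor before paying for access to a distribution. Xu et al. [1] model vendor $i$'s distribution as a Huber mixture $P_i=(1-\epsilon_i)P^*+\epsilon_iQ_i$, and value a distribution by its negated MMD to $P^*$. Since $P^*$ is unknown, they use the uniform mixture of the vendors as a reference. The resulting error is controlled by the average of the $\epsilon_i$, and it does not vanish as data accumulate.

This reference treats $n$ previews of size $m$ exactly like $nm$ previews of size one. Yet several points from one vendor carry information about the higher moments of the population of vendors. We ask how the best achievable valuation error depends on the preview size, and which features of the contamination rates determine it.

There are three difficulties. *(i)* Markets with the same average rate can be very different in difficulty. *(ii)* Robust losses are biased when evaluated at noisy previews, while polynomials, which can be estimated without bias, are sensitive to outliers. *(iii)* The feature space may be infinite-dimensional, and the rates are unknown. We address these in turn.

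***(a) Contamination profile.*** We describe the most contaminated $\alpha$-fraction of vendors by the power means $s_1\le s_2\le\cdots$ of their rates. The outlier distributions $Q_i$ remain arbitrary.

***(b) A polynomial Huber loss.*** We construct a convex polynomial that behaves like Huber's loss on any population with given moment bounds. Its threshold is the reciprocal of a Carleman sum.

***(c) Dimension-free moment estimates.*** We fit and minimize this loss using inner products between disjoint blocks of each preview.

Our contributions are as follows.

- We prove matching upper and lower bounds for all $n$, $m$ and profiles, whenever $\alpha$ is bounded away from $1/2$ from below (Theorem 1). In a large market, the minority contributes an error of order $\alpha/\sum_{k\le m}s_k^{-1}$, compared with $\alpha s_1$ under pooling.
- We attain the upper bound in polynomial time, adaptively to the profile, and obtain a policy for comparing distributions (Corollary 1).
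- We show that the pooled reference is rate-optimal if vendor identities are erased, or if half of the vendors may be heavily contaminated (Proposition 1).

## 2 Related Work

**With a pooled reference.** Tay et al. [4] and Xu et al. [1] build a reference from the union of the vendors' data. The optimality result in [1, Proposition 3] concerns weights chosen before the data are seen, and [1, App. C, Q6] asks for a matching error lower bound. Proposition 1 gives such a bound in two settings. Theorem 1 shows that it fails in general.

**With adversarial sources.** Suppose an $\alpha$-fraction of batches is arbitrary and the others come from distributions within $\eta$ of the target. On a finite alphabet, the optimal error is of order $\eta+\alpha/\sqrt m$, even with two symbols and infinitely many batches [5]. See [6] for efficient algorithms and [7] for high-dimensional means. In the model of [1], even a contaminated vendor samples i.i.d., and this lets us go below that barrier. Chaudhuri et al. [8] treat heterogeneous corruption rates that are known for each sample.

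**With i.i.d. sources.** The closest earlier results concern populations of coins. From $m$ tosses of each of $n$ coins, the distribution of biases can be learned to Wasserstein error $O(1/m)$ for $m\lesssim\log n$ [9], and $O(1/\sqrt{m\log n})$ for $m$ up to a small power of $n$ [10]. Taking a median essentially gives the upper bound of our Corollary 2(a) in that range, for a two-point domain, constant $\alpha$ and $\eta=0$. Smooth populations are treated in [11].

For Gaussian observations with arbitrary mean shifts, Kotekal and Gao [12] prove the sharp rate, which has the same factor $\alpha/\sqrt{\log(e+\alpha^2n)}$ as Corollary 2(a). Multivariate and non-Gaussian versions appear in [13, 14]. Those works take the noise from a specified family, whereas our noise is unknown and varies across vendors. To our knowledge, neither the dependence on the profile nor the dimension-free rate was known.

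**Techniques.** Truncated Carleman sums appear in Klebanov and Mkrtchyan's bound on the distance between laws with equal initial moments (see [15]). Screening with half a sample and estimating moments with the other half follows local moment matching [16]. Our initial center is the Nemirovski–Yudin median (see [17]). The lower bound uses moment-matching priors obtained by duality [18], with a polynomial version of the sinc products from the Denjoy–Carleman theorem [19].

## 3 Model and Problem Statement

**MMD.** Let $\varphi$ be the measurable feature map of a bounded kernel, with values in a separable Hilbert space $\mathcal H$. We rescale so that $\sup_{z,z'}\|\varphi(z)-\varphi(z')\|=1$. The *mean embedding* of $P$ is $\mu_P=\mathbb E_P\varphi$, and that of a sample is the average of $\varphi$ over it. The MMD is $d(P,P')=\|\mu_P-\mu_{P'}\|$ [2]. As in [1], the value of $P$ is $\Upsilon(P)=-d(P,P^*)$.

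**Huber model.** A *market* consists of $P^*$ and distributions $P_i=(1-\epsilon_i)P^*+\epsilon_iQ_i$ for $i\le n$ [3]. The buyer sees independent *previews*, the $i$th consisting of $m$ i.i.d. points from $P_i$. Write $\mu_i=\mu_{P_i}$ and $\mu^*=\mu_{P^*}$, so that $\|\mu_i-\mu^*\|\le\epsilon_i$.

**Definition 1 (Profile).** Let $\alpha\in[1/n,1]$, $\eta\in[0,1]$ and $0<s_1\le s_2\le\cdots\le1$. A market belongs to $\mathcal M(\alpha,\eta,s)$ if there is a set $B$ of at most $\alpha n$ vendors such that
$$
\epsilon_i\le\eta\quad(i\notin B),\qquad \frac1{\alpha n}\sum_{i\in B}\epsilon_i^k\le s_k^k\quad(k=1,2,\dots).
$$
Vendors in $B$ are *heavy*, and the others are *light*.

Every market has such a description for every $\alpha$: take $B$ to be the $\lfloor\alpha n\rfloor$ most contaminated vendors. The choice $s_k\equiv1$ leaves the heavy vendors unrestricted.

**Problem statement.** A *rule* maps the previews to a valuation function $\hat\Upsilon$. Its error is $\sup_P|\hat\Upsilon(P)-\Upsilon(P)|$, the quantity bounded in [1, Proposition 2]. We seek the *minimax error* $\mathcal R$: the infimum of all $x$ such that some rule has error at most $x$ with probability at least $0.9$ in every market of $\mathcal M(\alpha,\eta,s)$.

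A *reference* $\hat\mu\in\mathcal H$ defines the rule $\hat\Upsilon(P)=-\|\mu_P-\hat\mu\|$, whose error is at most $\|\hat\mu-\mu^*\|$. Our upper bounds use such rules. Our lower bounds hold for arbitrary rules, even when only one fixed $P$ is to be valued.

## 4 MMD-based Valuation from Previews

### 4.1 Valuation with a Pooled Reference

**Proposition 1.** In each of the following settings, the minimax error is within universal constant factors of $\eta+(nm)^{-1/2}+\alpha s_1$, and the mean embedding of the pooled previews attains this order:

(a) rules see only the multiset union of the previews;

(b) rules are unrestricted, and $\alpha n\ge\lceil n/2\rceil$.

*(Proof in App. A.1.)* An improvement on pooling therefore needs both the vendor identities and a light majority.

### 4.2 Valuation with Separate Previews

Put $N=\alpha^2n$. Let $K$ be the least integer $k\ge1$ for which
$$
k\ge\min\{m,\log N\}\qquad\text{or}\qquad Ns_k^{2k}\le(k/m)^k. \tag{1}
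$$
Define
$$
T=\sum_{k=1}^K\left(\frac1{s_k}+\sqrt{\frac mk}\right),\qquad r=\eta+\frac1{\sqrt{nm}}+\frac\alpha T. \tag{2}
$$

**Theorem 1.** Let $\gamma\in(0,1/2)$ and $\alpha\le1/2-\gamma$. For every kernel as above and all $n,m,\eta,s$,
$$
c_*\,r\le\mathcal R\le C_\gamma\,r,
$$
where $c_*>0$ is universal and $C_\gamma$ depends only on $\gamma$. The reference of Sec. 4.3 satisfies $\|\hat\mu-\mu^*\|\le C_\gamma r$ with probability at least $0.96$. It uses $\alpha$ and $\gamma$, but neither $\eta$ nor $s$, and takes $\operatorname{poly}(n,m)$ kernel evaluations and real operations.

*(Proof in Apps. A.2 and A.4.)* The index $K$ counts the moments that the buyer can use. A preview reveals at most $m$ of them, sampling noise limits their number to about $\log N$, and the second condition in (1) stops at the first moment too small to detect. The sum $\sum_k1/s_k$ has the form of Carleman's series from the moment problem.

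Keeping only $k=1$ in (2) gives a bias of order $\min\{\alpha s_1,\alpha/\sqrt m\}$, the smaller of the pooling bias and the untrusted-batch bias. Since $T\le3m/s_1$, vendor identities are never worth more than a factor of order $m$. Sec. 5 shows that this factor is attained.

**Corollary 1 (Comparison policy).** In the setting of Theorem 1, let $D$ and $D'$ be i.i.d. samples from $P$ and $P'$, and put $\hat\nu(D)=-\|\mu_D-\hat\mu\|$. With probability at least $0.9$,
$$
\Upsilon(P)-\Upsilon(P')\ge\hat\nu(D)-\hat\nu(D')-2C_\gamma r-\frac3{\sqrt{|D|}}-\frac3{\sqrt{|D'|}}.
$$

*(Proof in App. A.4.)* This replaces the mixture bias in the margin of [1, Theorem 1] by the optimal error. The gain below $1/\sqrt m$ matters when the two candidates supply samples larger than the previews, as shortlisted vendors or generative models may.

### 4.3 Constructing the Reference

The derivative of Huber's loss is linear near zero and then constant. The next lemma gives a polynomial substitute, with threshold of order $1/\Lambda$.

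**Lemma 1.** Let $u_1,\dots,u_L>0$ and $W(x)=\max\{1,\max_l(x/u_l)^{4l}\}$. One can compute, in $\operatorname{poly}(L)$ operations, a number $\Lambda$ and a nondecreasing odd polynomial $p(x)=\sum_{k=0}^{2L-2}p_kx^{2k+1}$ such that:

(i) $e^{-1}\sum_l1/u_l\le\Lambda\le L/\min_lu_l$;

(ii) $\Lambda x/2\le p(x)\le2\Lambda x$ for $0\le x\le1/(2\Lambda)$;

(iii) $p(x)\le p(R/\Lambda)+W(x)/R$ for all $x\ge0$ and $R>0$;

(iv) $\sum_k|p_k|x^{2k+1}\le9^LW(x)$ for all $x>0$.

*(Proof in App. A.3.)* We now give the procedure. If $m=1$, return the pooled mean embedding. Otherwise, take two disjoint halves of size $h=\lfloor m/2\rfloor$ from each preview. For a sufficiently large integer $A=A(\gamma)\ge32$, set
$$
\rho=\frac{35}{\sqrt{\gamma m}},\qquad L=\max\left\{0,\left\lfloor\frac{\min\{m,\log N\}}A\right\rfloor\right\},\qquad J=2L,\qquad\tau=4\rho\sqrt J.
$$

**Step 1: Screen.** Let $y_i$ be the mean embedding of vendor $i$'s first half. Among balls centered at some $y_i$ and containing more than $n/2$ of the $y_j$, take a smallest one, and call its center $c_0$. Let $\mathcal C$ be the closed ball of radius $4\rho$ about $c_0$, and let $S=\{i:y_i\in\mathcal C\}$. Average the second-half embeddings over $S$ and project onto $\mathcal C$ to obtain $c_1$. If $L=0$, return $c_1$.

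**Step 2: Estimate moments.** From each second half, take $2J$ disjoint blocks of size $\lfloor h/(2J)\rfloor$, with mean embeddings $w_{ij},w'_{ij}$ for $j\le J$. For $c\in\mathcal C$, put $q_{ij}(c)=\langle w_{ij}-c,w'_{ij}-c\rangle$ and
$$
\hat M_k(c)=\frac1{\alpha n}\sum_{i\in S}\prod_{j=1}^kq_{ij}(c)\qquad(1\le k\le J),
$$
$$
\hat V_k(c)=\frac1{\alpha n}\sum_{i\in S}\Big(c-\frac{w_{iJ}+w'_{iJ}}2\Big)\prod_{j=1}^kq_{ij}(c)\qquad(0\le k<J).
$$

**Step 3: Fit the loss.** Apply Lemma 1 to
$$
u_l=6\left(\max\{\hat M_{2l}(c_1),0\}+N^{-1/8}\tau^{4l}\right)^{1/(4l)},\qquad l=1,\dots,L,
$$
and put $\hat\Psi(c)=\sum_kp_k\hat V_k(c)$.

**Step 4: Descend.** Starting at $c_1$, repeat $c\leftarrow\operatorname{Proj}_{\mathcal C}(c-\lambda\hat\Psi(c))$ for $n^2$ steps, with $\lambda=\alpha/(n\Lambda)$. Call the result $c_2$.

**Step 5: Combine.** Return the projection $\hat\mu$ of $c_1$ onto the closed ball of radius $3201\alpha/(\gamma\Lambda)$ about $c_2$.

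All these vectors are linear combinations of observed features, so the procedure runs on the Gram matrix. The output may give negative weight to some points.

## 5 Rates for Specific Markets

**Corollary 2.** Let $\alpha\le1/2-\gamma$. The following hold with constants depending only on $\gamma$.

(a) If the heavy vendors are unrestricted ($s_k\equiv1$), then
$$
\mathcal R\asymp\eta+\frac1{\sqrt{nm}}+\frac\alpha m+\frac\alpha{\sqrt{m\log(e+\alpha^2n)}}.
$$

(b) For any profile, if $\alpha^2n>\max\{e^m,s_1^{-2m}\}$, then
$$
\mathcal R\asymp\eta+\frac1{\sqrt{nm}}+\frac\alpha{1/s_1+\cdots+1/s_m}.
$$

*(Proof in App. A.5.)* Table 1 evaluates (b) for four profiles with $s_1=\epsilon$. Pooling has error of order $\alpha\epsilon$ for all four, but larger previews help at very different speeds.

**Table 1.** Minimax error as $n\to\infty$, with $\eta=0$.

| Tail of the heavy rates | $s_k$ | Order of $\mathcal R$ |
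|---|---|---|
| Bounded | $\epsilon$ | $\alpha\epsilon/m$ |
| Gaussian | $\min\{1,\epsilon\sqrt k\}$ | $\alpha\min\{\epsilon/\sqrt m,\ 1/m\}$ |
| Exponential | $\min\{1,\epsilon k\}$ | $\alpha\min\{\epsilon/\log(2m),\ 1/m\}$ |
| Log-normal | $\min\{1,\epsilon2^{k-1}\}$ | $\alpha\min\{\epsilon,\ 1/m\}$ |

In the last row, no rule improves on pooling by more than a constant factor until $m$ exceeds order $1/\epsilon$. This parallels the classical fact that the log-normal law is not determined by its moments.

## 6 Discussion

Keeping previews separate can divide the bias of a pooled reference by as much as the preview size, and a truncated Carleman sum gives the order of the gain. The full gain requires a large market: with unrestricted heavy vendors, it needs $\log(\alpha^2n)\gtrsim m$.

Our results are theoretical. The constants are not optimized, and the confidence level is fixed. The procedure takes $\alpha$ as an input. The default $\alpha=1/4$ needs no prior knowledge and gives a guarantee in terms of the upper quartile of the rates and the profile above it. Choosing the best $\alpha$ from the data remains open.

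## A Proofs and Derivations

For a random vector $X$, "variance" means $\mathbb E\|X-\mathbb EX\|^2$. By our normalization, the mean embedding of $h$ independent points has variance at most $1/(2h)$.

### A.1 For Sec. 4.1

**A two-point reduction.** Choose $z_+,z_-$ with $\ell=\|\varphi(z_+)-\varphi(z_-)\|\ge1/2$. For $|x|\le1$, let $U_x$ put mass $(1\pm x)/2$ on $z_\pm$. If $|y|\le1/2$, then $U_x$ is a Huber contamination of $U_y$ by $U_1$ or $U_{-1}$, with rate at most $2|x-y|$. If $P^*=U_y$, then $\Upsilon(U_1)=-\ell(1-y)/2$.

Consider two random markets with ground truths $U_0$ and $U_\theta$. Suppose each belongs to $\mathcal M(\alpha,\eta,s)$ with probability at least $0.94$, and the two laws of the observed data are within total variation $1/2$. Then
$$
\mathcal R\ge\theta/8. \tag{3}
$$
Otherwise, thresholding $\hat\Upsilon(U_1)$ would give a test whose two error probabilities sum to at most $2(0.1+0.06)<1/2$, which is impossible.

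Giving every vendor $U_0$ and taking $\theta=\eta/2$ yields $\mathcal R\ge\eta/16$. Next, make every vendor clean and take $\theta=1/(2\sqrt{nm})$. Then $\chi^2=(1+\theta^2)^{nm}-1<1$, and $\mathrm{TV}\le\sqrt{\chi^2}/2$. Hence
$$
\mathcal R\ge\tfrac1{16}\max\{\eta,(nm)^{-1/2}\}. \tag{4}
$$

**Proof of Proposition 1.** The pooled mean embedding has bias at most $\eta+\alpha s_1$ and variance at most $1/(2nm)$. Its error is therefore at most $\eta+\alpha s_1+5/\sqrt{nm}$ with probability at least $0.98$. Given (4), it remains to prove lower bounds of order $\alpha s_1$.

(a) In the first market, $P^*=U_0$, exactly $\lfloor\alpha n\rfloor$ vendors hold $U_{s_1/2}$, and the rest are clean. In the second, all vendors are clean and $\theta=\lfloor\alpha n\rfloor s_1/(2n)\ge\alpha s_1/4$. The union is determined by its number of copies of $z_+$, which has the same mean in both markets.

Ehm [20] shows that a sum of $M$ independent Bernoulli$(q_j)$ variables, with average parameter $\bar q$, is within total variation
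$$
\frac{\sum_j(q_j-\bar q)^2}{(M+1)\bar q(1-\bar q)}
$$
of $\operatorname{Bin}(M,\bar q)$. Here $q_j\in[1/2,3/4]$, so this is at most $1/12$. Apply (3).

(b) Give $U_0$ to $\lceil n/2\rceil$ vendors and $U_{s_1/2}$ to the others. Either distribution is an admissible ground truth, so (3) applies with $\theta=s_1/2$. ∎

### A.2 For Sec. 4.2: The Lower Bound

Put $t_k=\min\{s_k,\sqrt{k/m}\}$. This sequence is nondecreasing, and
$$
T/2\le\sum_{k\le K}1/t_k\le T. \tag{5}
$$
Set $b=t_K/8$, $\kappa=\alpha/100$ and $\theta=\kappa/(32T)$. Then $\theta\le\kappa t_1/32\le\kappa b$. By (4), it suffices to establish (3) for this $\theta$.

**A localizing polynomial.** For odd $j$, define the even polynomial $f_j$ of degree $j-1$ by $f_j(\sin u)=\sin(ju)/(j\sin u)$. It satisfies $f_j(0)=1$ and $|f_j(x)|\le\min\{1,1/(j|x|)\}$ on $[-1,1]$.

Choose odd integers $j_k\in[t_K/t_k,3t_K/t_k]$, and put $F(x)=\prod_{k\le K}f_{j_k}(x/b)$. On $[-b,b]$ we have $|F|\le1$ and
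$$
\max\{|x|,\theta\}^k|F(x)|\le(t_k/8)^k\qquad(k\ge1). \tag{6}
$$
Indeed, $\theta\le t_k/8$. For $k\le K$, bound the $l$th factor of $F$ by $t_l/(8|x|)$ for each $l\le k$. For $k>K$, use $|x|\le b\le t_k/8$.

Let $\|\cdot\|_\infty$ be the supremum norm on $[-b,b]$. Bernstein's inequality states that $|H'(x)|\le(\deg H)\|H\|_\infty/\sqrt{b^2-x^2}$ for a polynomial $H$ and $|x|<b$. If $\deg g\le K$, then $\deg(gF)\le\sum_kj_k\le24bT$. Since $\theta\le b/2$,
$$
|g(\theta)F(\theta)-g(0)|\le32T\theta\|gF\|_\infty=\kappa\|gF\|_\infty.
$$
Taking $g=1$ gives $|F(\theta)-1|\le\kappa$. As $|g(0)|\le\|gF\|_\infty$, it follows that
$$
|g(\theta)-g(0)|\le\frac{2\kappa}{1-\kappa}\|gF\|_\infty\le4\kappa\|gF\|_\infty.
$$

**Two priors.** By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-b,b]$ with $|\sigma|([-b,b])\le4\kappa$ such that
$$
g(\theta)-g(0)=\int gF\,d\sigma\qquad(\deg g\le K).
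$$
Let $F\sigma=\nu_0-\nu_1$ be the Jordan decomposition. Taking $g=1$ shows that both parts have the same mass $\zeta\le2\kappa$. Thus
$$
\pi_0=\frac{\delta_0+\nu_0}{1+\zeta},\qquad\pi_1=\frac{\delta_\theta+\nu_1}{1+\zeta}
$$
are probability measures with equal moments up to order $K$.

In market $j\in\{0,1\}$, let $P^*=U_{j\theta}$ and $P_i=U_{x_i}$, with the $x_i$ drawn independently from $\pi_j$. Put $i$ in $B$ when $x_i$ is drawn from the component $\nu_j$. All other vendors are clean. Since $\epsilon_i\le4\max\{|x_i|,\theta\}$, (6) gives
$$
\mathbb E|B|\le2\kappa n,\qquad\mathbb E\sum_{i\in B}\epsilon_i^k\le4\kappa n\,2^{-k}s_k^k.
$$
By Markov's inequality and a union bound, each market lies outside the class with probability at most $6\kappa/\alpha=0.06$.

**Indistinguishability.** Let $\Delta_k=\int x^k\,d(\pi_1-\pi_0)$. Then $\Delta_k=0$ for $k\le K$, and $|\Delta_k|\le\theta^k+4\kappa b^k\le5\kappa b^k$ for $k>K$.

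Encode one preview by $\omega\in\{\pm1\}^m$. Its law $\mathbb P_j$ has density $\int\prod_{a\le m}(1+x\omega_a)\,d\pi_j(x)$ with respect to the uniform law. The density of $\mathbb P_0$ is at least $1/(1+\zeta)\ge1/2$. Put $v=mt_K^2/K\le1$. Orthogonality of the multilinear monomials in $\omega$, together with $\binom mk\le(em/k)^k$, gives
$$
\chi^2(\mathbb P_1\|\mathbb P_0)\le2\sum_{k=K+1}^m\binom mk\Delta_k^2\le50\kappa^2\sum_{k=K+1}^m\Big(\frac{ev}{64}\Big)^k.
$$
The last sum is empty if $K\ge m$. Otherwise it is at most $(v/e)^K$, and (1) gives either $e^{-K}\le1/N$ or $v^K\le1/N$. In every case, $\chi^2\le50\kappa^2/N=1/(200n)$.

The laws of all $n$ previews are therefore within total variation $\frac12\sqrt{e^{1/200}-1}<1/2$. So (3) applies, and $\mathcal R\ge\alpha/(25600\,T)$. ∎

### A.3 For Sec. 4.3: The Polynomial Loss

**Proof of Lemma 1.** Let $f$ be the greatest convex minorant, on $\{0,\dots,L\}$, of the sequence $0,\log u_1,2\log u_2,\dots,L\log u_L$. Put $a_l=e^{f(l)-f(l-1)}$. Then
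$$
\min_lu_l=a_1\le\cdots\le a_L,\qquad a_1\cdots a_l\le u_l^l.
$$
A sequence and its greatest convex minorant have the same Legendre transform. Hence, for $x>0$,
$$
\prod_l\max\{1,x/a_l\}^4=\max_{0\le l\le L}\big(x^le^{-f(l)}\big)^4=W(x). \tag{7}
$$
Define
$$
\Lambda=\sum_l\frac1{a_l},\qquad G(x)=\prod_l\Big(1+\frac{\mathrm ix}{a_l}-\frac{x^2}{a_l^2}\Big),\qquad g(x)=\frac{\operatorname{Im}G(x)}x,\qquad p(x)=\frac1\Lambda\int_0^xg(y)^2\,dy.
$$
The polynomial $g$ is real and even, with degree at most $2L-2$. So $p$ is odd and nondecreasing, with degree at most $4L-3$.

(i) Carleman's inequality states that $\sum_l(x_1\cdots x_l)^{1/l}\le e\sum_lx_l$ for positive $x_l$. Taking $x_l=1/a_l$ gives the lower bound. The upper bound follows from $a_l\ge a_1$.

(ii) We use the identity
$$
|1+\mathrm iy-y^2|^2=1-y^2+y^4. \tag{8}
$$
For $0\le y\le1/2$, the argument of $1+\mathrm iy-y^2$ lies in $[y,4y/3]$, because $\tan y\le y/(1-y^2)\le4y/3$. If $0\le\Lambda x\le1/2$, it follows that $\arg G(x)\in[\Lambda x,4\Lambda x/3]$ and $3/4\le|G(x)|^2\le1$. Since $\sin(\Lambda x)\ge0.95\Lambda x$, we get $\Lambda^2/2\le g(x)^2\le2\Lambda^2$. Now integrate.

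(iii) The right side of (8) is at most $\max\{1,y^4\}$. By (7), $g(x)^2\le W(x)/x^2$. For $x\ge R/\Lambda$, this gives
$$
p(x)-p(R/\Lambda)\le\frac{W(x)}\Lambda\int_{R/\Lambda}^\infty\frac{dy}{y^2}=\frac{W(x)}R.
$$
For smaller $x$, use monotonicity.

(iv) For a polynomial $H(y)=\sum H_ky^k$, write $|H|_x=\sum|H_k|x^k$. This norm is submultiplicative. By (7),
$$
\Pi:=\prod_l\big(1+x/a_l+x^2/a_l^2\big)\le3^L\sqrt{W(x)}.
$$
Expanding $G$ gives $|g|_x\le\Pi/x$. Every odd-degree term in the expansion contains a linear factor $\mathrm ix/a_l$, so also $|g|_x\le\Lambda\Pi$. Hence $|p|_x\le x|g|_x^2/\Lambda\le\Pi^2\le9^LW(x)$. ∎

### A.4 For Secs. 4.2 and 4.3: The Upper Bound

Below, $C$ denotes constants depending only on $\gamma$, and $r_0=\eta+(nm)^{-1/2}$. For $m=1$ we have $T\le2/s_1$, so the pooled bound in App. A.1 suffices. Assume $m\ge2$, so that $h\ge m/3$.

**Screening.** Pinelis's inequality [21, Theorem 3.5] states that the average $X$ of $h$ independent centered Hilbert-space vectors of norm at most $1$ satisfies
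$$
\Pr(\|X\|\ge x)\le2e^{-hx^2/2}. \tag{9}
$$
Let $\xi_i=\|y_i-\mu_i\|$. Integrating (9) gives $\mathbb E\xi_i^{2k}\le2\,k!\,(2/h)^k$, so $\mathbb E\xi_i^k\le(12k/m)^{k/2}$. Chebyshev's inequality gives $\Pr(\xi_i>\rho/2)\le\gamma/200$. By Markov's inequality, each of the following events has probability at least $0.99$:

- at most $\gamma n/2$ vendors have $\xi_i>\rho/2$;
- $\sum_{i\in B}\xi_i^k\le\alpha n\,101^k(12k/m)^{k/2}$ for all $k\ge1$.

From now on, condition on first halves for which both events hold.

More than $n/2$ light vendors satisfy $\|y_i-\mu^*\|\le\eta+\rho/2$. The smallest ball in Step 1 therefore has radius at most $2\eta+\rho$ and contains one of these points. Hence $\|c_0-\mu^*\|\le3(\eta+\rho/2)$. The output always lies in $\mathcal C$, so if $\eta>\rho/2$, its error is at most $14\eta$ and we are done.

Assume $\eta\le\rho/2$. Then $\mathcal C$ contains $\mu^*$ and every light $\mu_i$, and $S$ contains more than $n/2$ light vendors. For $i\in S$, we have $\|\mu_i-\mu^*\|\le\min\{\epsilon_i,7\rho+\xi_i\}$. Minkowski's inequality gives
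$$
\Big(\frac1{\alpha n}\sum_{i\in S\cap B}\|\mu_i-\mu^*\|^k\Big)^{1/k}\le Ct_k\qquad(k\ge1). \tag{10}
$$
The average defining $c_1$ has bias at most $\eta+C\alpha t_1$ and variance at most $3/(nm)$. So, with probability at least $0.99$,
$$
\|c_1-\mu^*\|\le C(r_0+\alpha t_1). \tag{11}
$$
If $L=0$, then $K\le A$ and $T\le2A/t_1$, so (11) finishes the proof. Assume $L\ge1$, and note that $N\ge e^{AL}$.

**Useful lemma.** The statistics in Step 2 have expectations
$$
M_k(c)=\frac1{\alpha n}\sum_{i\in S}\|\mu_i-c\|^{2k},\qquad V_k(c)=\frac1{\alpha n}\sum_{i\in S}\|\mu_i-c\|^{2k}(c-\mu_i).
$$

**Lemma 2.** If $A$ is large enough, then with probability at least $0.99$, for all $c\in\mathcal C$ and all indices in Step 2,
$$
|\hat M_k(c)-M_k(c)|\le N^{-1/4}\tau^{2k},\qquad\|\hat V_k(c)-V_k(c)\|\le N^{-1/4}\tau^{2k+1},
$$
and $\|V_k(c)\|\le\alpha^{-1}N^{1/4}\tau^{2k+1}$.

*Proof.* Each block has at least $m/(12J)$ points, so its mean embedding has variance at most $\tau^2$. Also $t_{4J}\le\tau$. Translate and rescale $\mathcal H$ so that $c_0=0$ and $\tau=1$. Then $\|c\|\le1$ on $\mathcal C$, and (10) with $k=4J$ gives
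$$
\sum_{i\in S}(2+\|\mu_i\|)^{4J}\le nC_0^J, \tag{12}
$$
where $C_0\ge1$ does not depend on $A$.

In $\mathbb R\oplus\mathcal H\oplus\mathbb R$, define the independent vectors
$$
Z_{ij}=\big(\langle w_{ij},w'_{ij}\rangle,\ w_{ij}+w'_{ij},\ 1\big).
$$
With $a=\mathbb E\|w_{ij}\|^2\le\|\mu_i\|^2+1$, we have $\mathbb E\|Z_{ij}\|^2\le a^2+4a+1\le(2+\|\mu_i\|)^4$. In the Hilbert tensor product, let
$$
\Xi=\sum_{i\in S}\Big(\bigotimes_{j\le J}Z_{ij}-\mathbb E\bigotimes_{j\le J}Z_{ij}\Big).
$$
By independence and (12), $\mathbb E\|\Xi\|^2\le nC_0^J$. So $\|\Xi\|\le10\sqrt{nC_0^J}$ with probability at least $0.99$.

The linear maps sending $(x,v,y)$ to
$$
x-\langle v,c\rangle+y\|c\|^2,\qquad y,\qquad yc-v/2
$$
each have norm at most $2$. They send $Z_{ij}$ to $q_{ij}(c)$, to $1$, and to $c-(w_{ij}+w'_{ij})/2$, respectively. Each estimation error is therefore the image of $\Xi/(\alpha n)$ under a tensor product of $J$ such maps. Its norm is at most $10(4C_0)^{J/2}N^{-1/2}$, simultaneously for all $c$.

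Finally, (12) gives $\|V_k(c)\|\le C_0^J/\alpha$. Since $N\ge e^{AJ/2}$, a large $A$ ensures $10(4C_0)^J\le N^{1/4}$, which yields all three bounds. ∎

Assume (11) and the conclusion of Lemma 2. The total failure probability is at most $0.04$, and the rest of the proof is deterministic.

**The gradient estimate.** Let $\psi(v)=\sum_kp_k\|v\|^{2k}v$ and
$$
\Psi(c)=\sum_kp_kV_k(c)=\frac1{\alpha n}\sum_{i\in S}\psi(c-\mu_i).
$$
Step 3 ensures $W(\tau)\le N^{1/8}$. Take $A$ large enough that $9^LN^{-1/8}\le\gamma/16$. Lemmas 1(iv) and 2 then give, on $\mathcal C$,
$$
\|\hat\Psi-\Psi\|\le\gamma/16,\qquad\|\hat\Psi\|\le(1+\sqrt n)\gamma/16\le\sqrt n. \tag{13}
$$

**The gradient points away from the truth.** Among the light vendors in $S$, let $\mu^\circ$ be an embedding nearest to $c_1$. These vendors form a majority of $S$, so $\frac{|S|}{\alpha n}\|\mu^\circ-c_1\|^{4l}\le2M_{2l}(c_1)$. Minkowski's inequality and Lemma 2 give
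$$
M_{2l}(\mu^\circ)^{1/(4l)}\le3M_{2l}(c_1)^{1/(4l)}\le u_l/2.
$$
Consequently, $\frac1{\alpha n}\sum_{i\in S\cap B}W(\|\mu_i-\mu^\circ\|)\le1+\sum_l16^{-l}\le2$. By Lemma 1(iii),
$$
\beta:=\frac1{\alpha n}\sum_{i\in S\cap B}p(\|\mu_i-\mu^\circ\|)\le p(R/\Lambda)+\frac2R\qquad(R>0). \tag{14}
$$

Suppose $c\in\mathcal C$ satisfies
$$
\delta:=\|c-\mu^\circ\|\ge\delta_*:=\frac{4\eta}\gamma+\frac{3200\alpha}{\gamma\Lambda},
$$
and put $v=(c-\mu^\circ)/\delta$. The map $\psi$ is the gradient of the convex function $x\mapsto\int_0^{\|x\|}p$, so it is monotone. For a heavy vendor, this gives
$$
\langle\psi(c-\mu_i),v\rangle\ge\langle\psi(\mu^\circ-\mu_i),v\rangle\ge-p(\|\mu_i-\mu^\circ\|).
$$
For a light vendor, $\|\mu_i-\mu^\circ\|\le2\eta\le\gamma\delta/2$. So $c-\mu_i$ has length at least $\delta/2$, and the cosine of its angle with $v$ is at least $1-\gamma$. Summing over $S$,
$$
\langle\Psi(c),v\rangle\ge\frac{1-\gamma}{2\alpha}\,p(\delta/2)-\beta. \tag{15}
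$$
There are two cases.

- If $\alpha\le1/100$, Lemma 1(ii) gives $p(\delta/2)\ge p(48\alpha/\Lambda)\ge24\alpha$. Taking $R=1/2$ in (14) gives $\beta\le5$. So the right side of (15) is at least $1$.
- If $\alpha>1/100$, take $R=16/\gamma$. Then $\delta/2\ge R/\Lambda$, $p(R/\Lambda)\ge1/4$ and $(1-\gamma)/(2\alpha)\ge1+\gamma$. So the right side of (15) is at least $\gamma p(R/\Lambda)-2/R\ge\gamma/8$.

In both cases, (13) gives $\langle\hat\Psi(c),v\rangle\ge\gamma/16$.

**Descent.** Projection onto $\mathcal C$ does not increase the distance to $\mu^\circ$. A step taken at distance $\delta\ge\delta_*$ thus decreases $\delta^2$ by at least $\lambda\gamma\delta/8-n\lambda^2\ge n\lambda^2$. Any step increases $\delta$ by at most $\lambda\sqrt n\le\alpha/\Lambda$.

Lemma 1(i) gives $\Lambda\le LN^{1/32}/\tau$. If all $n^2$ steps were taken at distance at least $\delta_*$, the total decrease would be at least
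$$
n^3\lambda^2=N/\Lambda^2\ge\tau^2N^{15/16}/L^2>(8\rho)^2.
$$
This exceeds the squared diameter of $\mathcal C$. So some iterate has $\delta<\delta_*$, and all later iterates have $\delta\le\delta_*+\alpha/\Lambda$.

It follows that $\mu^*$ is within $5\eta/\gamma$ of the ball in Step 5. Let $\mu'$ be its projection onto that ball. Then $\|\hat\mu-\mu'\|$ is at most the diameter of the ball. It is also at most $\|c_1-\mu^*\|$, because projection is nonexpansive. With (11),
$$
\|\hat\mu-\mu^*\|\le C\big(r_0+\alpha\min\{t_1,1/\Lambda\}\big). \tag{16}
$$

**Comparing $\Lambda$ with $T$.** By Lemma 2, Minkowski's inequality, (10) and (11),
$$
u_l\le C\big(t_{4l}+r_0/\alpha+N^{-1/(32l)}\tau\big). \tag{17}
$$
Here we used $(|S|/(\alpha n))^{1/(4l)}\le1/\alpha$.

Suppose $l\ge1$ and $k=Al<K$. Both conditions in (1) fail at $k$. So $l\le L$, and, using $\log N\le kN^{1/k}$,
$$
t_k\ge N^{-1/(2k)}\sqrt{k/m}\ge N^{-1/k}\sqrt{(\log N)/m}\ge N^{-1/(32l)}\tau/C.
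$$
Thus (17) gives $u_l\le C(t_{Al}+r_0/\alpha)$.

Let $\Sigma=\sum_{l\ge1:\,Al<K}1/t_{Al}$. Grouping the terms of (5) into blocks of length $A$ gives $T\le2A(1/t_1+\Sigma)$. If $\Sigma\le1/t_1$, then $t_1\le4A/T$. Otherwise $\Sigma\ge T/(4A)$, and Lemma 1(i) gives
$$
\Lambda\ge\frac1C\sum_{l\ge1:\,Al<K}\frac1{t_{Al}+r_0/\alpha}\ge\frac1{2C}\min\Big\{\Sigma,\frac\alpha{r_0}\Big\}.
$$
The last step holds because either some $t_{Al}\le r_0/\alpha$, or every denominator is at most $2t_{Al}$. In both cases, (16) is at most $C(r_0+\alpha/T)=Cr$. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** We have $|\hat\nu(D)-\Upsilon(P)|\le\|\hat\mu-\mu^*\|+\|\mu_D-\mu_P\|$, and likewise for $D'$. Apply Theorem 1 and (9). The total failure probability is at most $0.04+4e^{-9/2}<0.1$. ∎

### A.5 For Sec. 5

**Proof of Corollary 2.** Note that $\sqrt{mK}\le\sum_{k\le K}\sqrt{m/k}\le2\sqrt{mK}$.

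(a) If $s_k\equiv1$ and $k<\min\{m,\log N\}$, the second condition in (1) fails. Hence $K\asymp\min\{m,\log(e+N)\}$ and $T\asymp\sqrt{mK}$.

(b) For $k<m$, we have $k<\log N$ and $Ns_k^{2k}\ge Ns_1^{2m}>1$. Hence $K=m$. Since $\sum_{k\le m}1/s_k\ge m$, it follows that $T\asymp\sum_{k\le m}1/s_k$.

Both claims now follow from Theorem 1. ∎
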